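# A Short Proof of the Convergence Criterion for the Relaxed Randomized Kaczmarz Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Zhou (2015) showed that, when no linear function fits the data exactly, the relaxed randomized Kaczmarz algorithm converges in mean square precisely when its step sizes tend to zero and have an infinite sum. We give a short, self-contained proof. One splitting of the update is used twice: at the mean of the iterate for necessity, and at a least squares solution for sufficiency. Both times the two parts are orthogonal. The necessity argument applies to every deterministic limit and needs neither a minimizer nor an eigenvalue estimate. We also give short proofs of the accompanying rates in expectation, in confidence and almost surely, in somewhat stronger forms.

**Keywords:** randomized Kaczmarz algorithm, relaxation, online least squares, variance, moment estimates

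## 1. Introduction

The method of Kaczmarz (1937) solves a linear system by enforcing one equation at a time. Strohmer and Vershynin (2009) proved that a random choice of equations gives exponential convergence for consistent systems, and Chen and Powell (2012) treated general random measurements. With noise, full projections only bring the iterates to a neighborhood of the solution (Needell, 2010). The remedy is to shorten the steps.

**Definition 1** *Let $z_t=(\psi_t,y_t)$, $t\in\mathbb N$, be independent copies of a random pair $(\psi,y)\in\mathbb R^d\times\mathbb R$ with $\|\psi\|=1$ and $\mathbb E y^2<\infty$. For a deterministic $x_1\in\mathbb R^d$ and deterministic step sizes $0<\eta_t\le2$, the relaxed randomized Kaczmarz iterates are*
$$x_{t+1}=x_t+\eta_t\,(y_t-\langle\psi_t,x_t\rangle)\,\psi_t. \tag{1}$$

The main theorem of Lin and Zhou (2015) identifies the step sizes for which (1) converges in mean square. Our first aim is a simpler proof of that theorem. The idea is to bound the *variance* of $x_t$ from below. The variance is at most the mean squared distance to any point, so the limit never has to be identified.

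Our second aim is to shorten the proofs of the convergence rates in the same paper. The proof of the main theorem does not depend on this part.

## 2. Main Results

Denote the least squares error of the best linear fit by
$$\sigma^2=\inf_{c\in\mathbb R^d}\mathbb E\,(y-\langle\psi,c\rangle)^2 . \tag{2}$$
This is the quantity $\mathcal E(f_{\mathcal H})$ of Lin and Zhou (2015). The following is their Theorem 3, which we prove in Section 4.

**Theorem 2** *Suppose $\sigma>0$. There exists $w\in\mathbb R^d$ with $\mathbb E\|x_t-w\|^2\to0$ if and only if*
$$\lim_{t\to\infty}\eta_t=0\qquad\text{and}\qquad\sum_{t=1}^\infty\eta_t=\infty. \tag{3}$$
*Such a limit $w$ satisfies*
$$\sum_{T=1}^\infty\sqrt{\mathbb E\|x_{T+1}-w\|^2}=\infty. \tag{4}$$

To describe the limit, put $C=\mathbb E[\psi\psi^{\top}]$. This matrix is positive semidefinite with trace one, and it may be singular. Let $V$ be its range and $\lambda\in(0,1]$ its smallest positive eigenvalue.

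For $h\in\ker C$ we have $\mathbb E\langle\psi,h\rangle^2=0$, so $\psi\in V$ almost surely. Since $C$ is invertible on $V$, there is a unique $x^*\in x_1+V$ with $Cx^*=\mathbb E[y\psi]$. This is the normal equation for (2), so $x^*$ attains the infimum. Write $r_t=x_t-x^*$ and $\xi_t=y_t-\langle\psi_t,x^*\rangle$. Then
$$\mathbb E[\xi_t\psi_t]=0,\qquad \mathbb E\xi_t^2=\sigma^2,\qquad r_t\in V\ \text{ almost surely}, \tag{5}$$
where the last property holds because every increment in (1) lies in $V$.

The next result, also proved in Section 4, gives rates in expectation.

**Theorem 3** *(a) For all step sizes, all $w\in\mathbb R^d$ and all $T\in\mathbb N$,*
$$\mathbb E\|x_{T+1}-w\|^2\ge\frac{\sigma^2}{T-1+\eta_1^{-2}}. \tag{6}$$
*(b) If $\beta>0$, $\eta_t=O(t^{-\beta})$ and $\liminf_{t\to\infty} t\eta_t>\beta/(2\lambda)$, then $\mathbb E\|x_{T+1}-x^*\|^2=O(T^{-\beta})$.*

For $\eta_t=\eta_1t^{-\theta}$ with $\eta_1<1$, take $\beta=\theta$ if $0<\theta<1$ and $\beta=\lambda\eta_1$ if $\theta=1$. This gives Theorem 4 of Lin and Zhou. For $\eta_t=1/(\lambda(t+t_0))$, the choice $\beta=1$ gives their Theorem 8 without its logarithm.

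The last two results are proved in Sections 5 and 6.

**Theorem 4** *Suppose $|y|\le M$ almost surely for some $M>0$, and let $\eta_t=\eta_1t^{-\theta}$ with $\eta_1,\theta\in(0,1]$. If $\theta<1$, put $\beta=\theta$. If $\theta=1$, put $\beta=2\lambda\eta_1$ and assume $\beta<1$. There is a constant $\widetilde D$ such that, for each $T\in\mathbb N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|x_{T+1}-x^*\|\le\widetilde D\,T^{-\beta/2}\Big(\log\frac2\delta\Big)^{1/(2\theta)}. \tag{7}$$

**Theorem 5** *In the setting of Theorem 4, $t^{\beta(1-\epsilon)/2}\|x_{t+1}-x^*\|\to0$ almost surely for every $\epsilon\in(0,1]$.*

These imply Theorems 5 and 6 of Lin and Zhou, which require $\theta\ge1/2$. In place of the last factor of (7), their bound has $(\log\frac4\delta)^2\log T$ for $\theta<1$ and $\log\frac2\delta\,\sqrt{\log T}$ for $\theta=1$.

## 3. Connections to Earlier Proofs

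Lin and Zhou (2015) derive a one-step identity for $\mathbb E\|r_t\|^2$ by projecting the regression function onto the linear functions. For sufficiency, they unroll the resulting inequality into a sum of products, split the sum, and estimate the pieces using four time thresholds. For necessity, they bound the same identity from below. The identity requires its center to be a least squares solution, so this argument as written does not cover other limits $w$ (see Remark 7).

Lei and Zhou (2018, 2020) extend the criterion to sparse Kaczmarz methods and online mirror descent by means of Bregman distances. The 2020 paper also proves a lower bound of order $1/T$ for vanishing step sizes and large $T$. Its argument for $\sum_t\eta_t=\infty$ again uses that the gradient vanishes at the limit, and its least squares theorem assumes that $C$ is invertible.

The proof below has no regression function, no sum of products and no Bregman distance, and it uses one time threshold in each direction. The step we have not found in earlier work is the variance inequality (10), which needs only independence and the definition (2). The other ingredients are known:

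- The upper bound (11) follows from Lemma 9 of Lin and Zhou, and we rederive it from our splitting. Related recursions are used to optimize step sizes by Marshall and Mickelin (2022) and Whiting (2026).
- Subtracting $\varepsilon$ from a recursion is a standard device in stochastic approximation; see Polyak (1987, Section 2.2) for lemmas of this kind. Lemma 8 is a variant of a lemma of Chung (1954).
- Lemma 9 is a known smoothness inequality; see Ricard and Xu (2016) and Huang et al. (2022, Proposition 4.3). Huang et al. apply it to random matrix products, including products centered at their means. Li et al. (2025, Proposition 1) obtain a recursion similar to (13) for stochastic gradient descent with constant steps.

For the confidence bounds we keep, and reprove, the pathwise estimate and the one-step martingale decomposition of Lin and Zhou. A moment recursion then replaces their two applications of the Pinelis–Bernstein inequality, their union bound over time, and their truncated martingale.

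## 4. Convergence in Expectation

Let $P_t=I-\eta_t\psi_t\psi_t^\top$. For every center $u\in\mathbb R^d$, the update (1) splits as
$$x_{t+1}-u=P_t(x_t-u)+\eta_t\,(y_t-\langle\psi_t,u\rangle)\,\psi_t. \tag{8}$$
Since $\|\psi_t\|=1$, we also have
$$\|P_th\|^2=\|h\|^2-\eta_t(2-\eta_t)\langle\psi_t,h\rangle^2\ \ge\ (1-\eta_t)^2\|h\|^2. \tag{9}$$
Each $x_t$ is square integrable, by induction, and is independent of $z_t$. Put
$$m_t=\mathbb E x_t,\qquad v_t=\mathbb E\|x_t-m_t\|^2,\qquad a_t=\mathbb E\|r_t\|^2 .$$

**Lemma 6** *For every $t\in\mathbb N$,*
$$v_{t+1}\ge(1-\eta_t)^2v_t+\sigma^2\eta_t^2, \tag{10}$$
$$a_{t+1}\le\big(1-\lambda\eta_t(2-\eta_t)\big)a_t+\sigma^2\eta_t^2. \tag{11}$$

**Proof** Take $u=m_t$ in (8). Then $x_{t+1}-m_{t+1}=P_t(x_t-m_t)+g_t$, where
$$g_t=m_t-m_{t+1}+\eta_t(y_t-\langle\psi_t,m_t\rangle)\psi_t .$$
The cross term $\langle x_t-m_t,P_tg_t\rangle$ has mean zero, because $x_t-m_t$ is centered and $P_tg_t$ depends only on $z_t$. Moreover,
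$$\|g_t\|\ge|\langle\psi_t,g_t\rangle|=\eta_t\,|y_t-\langle\psi_t,c\rangle|$$
for the deterministic vector $c=m_t+(m_{t+1}-m_t)/\eta_t$. Hence $\mathbb E\|g_t\|^2\ge\sigma^2\eta_t^2$ by (2), and (9) gives (10).

Now take $u=x^*$, so that $r_{t+1}=P_tr_t+\eta_t\xi_t\psi_t$. The cross term $\eta_t(1-\eta_t)\langle r_t,\xi_t\psi_t\rangle$ has mean zero by independence and (5). Since $r_t\in V$, we have $\mathbb E\langle\psi_t,r_t\rangle^2=\mathbb E\langle Cr_t,r_t\rangle\ge\lambda a_t$. The equality in (9) gives (11). ■

**Proof of Theorem 2** *Necessity.* Suppose $\mathbb E\|x_t-w\|^2\to0$. By (10),
$$0<\sigma^2\eta_t^2\le v_{t+1}\le\mathbb E\|x_{t+1}-w\|^2 ,$$
so $\eta_t\to0$ and $v_t\to0$. If $\sum_t\eta_t$ were finite, we could choose $n\ge2$ with $\sum_{t\ge n}\eta_t\le1/2$. For all $T\ge n$, (10) would then give
$$v_{T+1}\ge v_n\prod_{t=n}^T(1-\eta_t)^2\ge v_n\Big(1-\sum_{t=n}^T\eta_t\Big)^2\ge\frac{v_n}4>0,$$
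a contradiction. This proves (3). It also proves (4), since the $T$th term of that series is at least $\sigma\eta_T$.

*Sufficiency.* Assume (3) and fix $\varepsilon>0$. Choose $n$ such that $\eta_t\le\min\{1,\lambda\varepsilon/\sigma^2\}$ for $t\ge n$. For these $t$, (11) gives
$$a_{t+1}-\varepsilon\le(1-\lambda\eta_t)(a_t-\varepsilon).$$
Since $0\le1-\lambda\eta_t\le e^{-\lambda\eta_t}$, it follows that $a_{T+1}\le\varepsilon+a_n\exp(-\lambda\sum_{t=n}^T\eta_t)$. The right side tends to $\varepsilon$, which was arbitrary. So $a_t\to0$, and we may take $w=x^*$. ■

**Remark 7** Inequality (10) can fail if the variance is replaced by the mean squared distance to an arbitrary fixed point. Let $d=1$, $\psi\equiv1$ and $y=\pm1$ with equal probabilities, so that $\sigma=1$. For $x_1=2$, $\eta_1=1/2$ and $w=1$,
$$\mathbb E|x_2-w|^2=\tfrac14<\tfrac12=(1-\eta_1)^2|x_1-w|^2+\sigma^2\eta_1^2 .$$
Letting the center move with the mean is what allows one inequality to handle every $w$.

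The rest of the paper concerns rates. One induction serves for both Theorems 3 and 4.

**Lemma 8** *Let $\beta,\kappa>0$, $A\ge0$ and $u_t\ge0$. Suppose that for all $t\ge n$,*
$$u_{t+1}\le(1-\gamma_t)u_t+A\eta_tt^{-\beta},\qquad \beta/t+\kappa\eta_t\le\gamma_t\le1 .$$
*Then $t^\beta u_t\le B:=\max\{n^\beta u_n,A/\kappa\}$ for all $t\ge n$.*

**Proof** The claim holds at $n$. If it holds at $t$, then
$$u_{t+1}\le(1-\gamma_t+\kappa\eta_t)Bt^{-\beta}\le(1-\beta/t)Bt^{-\beta}\le B(t+1)^{-\beta},$$
where the last step uses the convexity of $s\mapsto s^{-\beta}$. ■

**Proof of Theorem 3** (a) We may assume $\sigma>0$. For $t\ge2$ we have $v_t>0$, and minimizing the right side of (10) over $\eta_t$ gives $1/v_{t+1}\le1/v_t+1/\sigma^2$. Sum these inequalities and use $v_2\ge\sigma^2\eta_1^2$ and $\mathbb E\|x_{T+1}-w\|^2\ge v_{T+1}$.

(b) Put $\gamma_t=\lambda\eta_t(2-\eta_t)\le1$. The assumptions give $\liminf_t(\gamma_t-\beta/t)/\eta_t>0$ and $\sigma^2\eta_t^2=O(\eta_tt^{-\beta})$. Hence Lemma 8 applies to (11) for suitable $\kappa$, $A$ and $n$. ■

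## 5. Confidence-Based Estimates

Throughout this section the assumptions of Theorem 4 are in force. For a random vector $X$, write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

### 5.1 A Moment Recursion

For higher moments, the following inequality takes the place of orthogonality. We include its standard proof.

**Lemma 9** *Let $p\ge2$ be an even integer, and let $X,Y$ be bounded random vectors with $\mathbb E[Y\mid X]=0$. Then*
$$\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2 .$$

**Proof** The case $X=0$ almost surely is trivial. Otherwise, by the conditional Jensen inequality, the polynomial $F(s)=\mathbb E\|X+sY\|^p$ satisfies $F(s)\ge F(0)>0$ for all real $s$. In particular $F'(0)=0$. Differentiating twice and using the Cauchy–Schwarz and Hölder inequalities, we get
$$F''(s)\le p(p-1)\,\mathbb E\big[\|X+sY\|^{p-2}\|Y\|^2\big]\le p(p-1)F(s)^{1-2/p}\|Y\|_{L^p}^2 .$$
As $2/p\le1$, this yields $(F^{2/p})''\le\frac2pF^{2/p-1}F''\le2(p-1)\|Y\|_{L^p}^2$. Taylor's formula for $F^{2/p}$ on $[0,1]$ completes the proof. ■

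Put $K=M+\|x^*\|+\|r_1\|$, so that $|\xi_t|\le K$ almost surely. The update changes only the coordinate $s=\langle\psi_t,r_t\rangle$ of $r_t$ along $\psi_t$, replacing it by $(1-\eta_t)s+\eta_t\xi_t$. By convexity, the square of the new coordinate is at most $s^2+\eta_tK^2$. Thus, almost surely,
$$\|r_t\|^2\le K^2\Big(1+\sum_{k<t}k^{-\theta}\Big)\le
\begin{cases}2K^2t^{1-\theta}/(1-\theta),&\theta<1,\\ K^2(2+\log t),&\theta=1.\end{cases} \tag{12}$$

Fix an even $p\ge2$ and let $b_t=\|r_t\|_{L^p}^2$. Write
$$r_{t+1}=(I-\eta_tC)r_t+\eta_t\big\{(C-\psi_t\psi_t^\top)r_t+\xi_t\psi_t\big\}.$$
The first term has norm at most $(1-\lambda\eta_t)\|r_t\|$, because $r_t\in V$ and $\eta_t\le1$. The term in braces has conditional mean zero given $r_t$, by (5). Its norm is at most $\|r_t\|+K$, because $-I\preceq C-\psi_t\psi_t^\top\preceq I$. Lemma 9 therefore gives
$$b_{t+1}\le(1-\lambda\eta_t)^2b_t+2(p-1)\eta_t^2(b_t+K^2). \tag{13}$$

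### 5.2 Error Analysis

**Proposition 10** *There is a constant $D>0$ such that, for all $t\in\mathbb N$ and all even $p\ge2$,*
$$\|r_t\|_{L^p}^2\le D\,p^{1/\theta}\,t^{-\beta}. \tag{14}$$

**Proof** *The case $\theta<1$.* Let $n$ be the first index with $2p\eta_n\le\lambda$ and $n\eta_n\ge2/\lambda$. Both inequalities persist for later indices, and
$$n\le Np^{1/\theta},\qquad\text{where } N=1+(2/\lambda)^{1/\theta}+\big(2/(\lambda\eta_1)\big)^{1/(1-\theta)}.$$
For $t\ge n$, the total coefficient of $b_t$ in (13) is at most $1-2\lambda\eta_t+2p\eta_t^2\le1-\lambda\eta_t$. Hence
$$b_{t+1}\le(1-\lambda\eta_t)b_t+2pK^2\eta_tt^{-\theta}.$$
Use (12) for $t\le n$, and Lemma 8 with $\gamma_t=\lambda\eta_t$ and $\kappa=\lambda/2$ for $t\ge n$. For every $t$ we obtain
$$t^\theta b_t\le\max\Big\{\frac{2K^2n}{1-\theta},\ \frac{4pK^2}{\lambda}\Big\}\le\frac{2K^2N}{1-\theta}\,p^{1/\theta}.$$

*The case $\theta=1$.* Here $(1-\lambda\eta_t)^2\le e^{-\beta/t}\le(t/(t+1))^\beta$. Multiply (13) by $(t+1)^\beta$. In the last term, use (12) and $(t+1)^\beta\le2t^\beta$ to get
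$$(t+1)^\beta b_{t+1}\le t^\beta b_t+4pK^2t^{\beta-2}(3+\log t).$$
Summation gives (14) with $D=K^2\big(1+4\sum_{k\ge1}k^{\beta-2}(3+\log k)\big)$, which is finite because $\beta<1$. ■

**Proof of Theorem 4** Take $p=2\lceil\log(2/\delta)\rceil\le4\log(2/\delta)$. By (14) and Markov's inequality for the $p$th moment,
$$\mathbb P\Big(\|r_{T+1}\|>e\sqrt D\,p^{1/(2\theta)}T^{-\beta/2}\Big)\le e^{-p}\le\delta .$$
So (7) holds with $\widetilde D=2^{1/\theta}e\sqrt D$. ■

## 6. Almost Sure Convergence

A single sufficiently high moment gives the pathwise rate.

**Proof of Theorem 5** Choose an even integer $p>2/(\beta\epsilon)$. By (14),
$$\mathbb E\sum_{t=1}^\infty\Big(t^{\beta(1-\epsilon)/2}\|r_{t+1}\|\Big)^p\le\big(Dp^{1/\theta}\big)^{p/2}\sum_{t=1}^\infty t^{-p\beta\epsilon/2}<\infty .$$
The random series is therefore finite almost surely, so its terms tend to zero. ■

## 7. Discussions

The restriction $\eta_t\le2$ can be dropped from Theorem 2, as in Lei and Zhou (2020). The proof of (10) gives $v_{t+1}\ge\sigma^2\eta_t^2$ for every $\eta_t>0$, and the full inequalities (10) and (11) are used there only when $\eta_t\le1$.

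The bound (6) is sharp. For $d=1$, $\psi\equiv1$ and $\eta_t=1/t$, the iterate $x_{T+1}$ is the average of $y_1,\dots,y_T$, and equality holds at $w=\mathbb Ey$.

Finally, the proofs of necessity, of (4) and of (6) use neither finite dimensionality nor attainment of the infimum in (2). They hold unchanged in any separable real Hilbert space.

## References

X. Chen and A. Powell. Almost sure convergence of the Kaczmarz algorithm with random measurements. *Journal of Fourier Analysis and Applications*, 18:1195–1214, 2012.

K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25:463–483, 1954.

D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward. Matrix concentration for products. *Foundations of Computational Mathematics*, 22, 2022. Numbering as in arXiv:2003.05437.

S. Kaczmarz. Angenäherte Auflösung von Systemen linearer Gleichungen. *Bulletin International de l'Académie Polonaise des Sciences et des Lettres A*, 35:355–357, 1937.

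Y. Lei and D. X. Zhou. Learning theory of randomized sparse Kaczmarz method. *SIAM Journal on Imaging Sciences*, 11:547–574, 2018.

Y. Lei and D. X. Zhou. Convergence of online mirror descent. *Applied and Computational Harmonic Analysis*, 48, 2020. arXiv:1802.06357.

J. Li, Z. Lou, J. Schmidt-Hieber, and W. B. Wu. Statistical guarantees for high-dimensional stochastic gradient descent. arXiv:2510.12013, 2025.

J. Lin and D. X. Zhou. Learning theory of randomized Kaczmarz algorithm. *Journal of Machine Learning Research*, 16:3341–3365, 2015.

N. F. Marshall and O. Mickelin. An optimal scheduled learning rate for a randomized Kaczmarz algorithm. arXiv:2202.12224, 2022.

D. Needell. Randomized Kaczmarz solver for noisy linear systems. *BIT Numerical Mathematics*, 50:395–403, 2010.

B. T. Polyak. *Introduction to Optimization*. Optimization Software, New York, 1987.

É. Ricard and Q. Xu. A noncommutative martingale convexity inequality. *Annals of Probability*, 44:867–882, 2016.

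T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15:262–278, 2009.

W. Whiting. Bound-optimized randomized Kaczmarz for least-squares problems. arXiv:2612.13652, 2026.
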